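# The worst-case discount factor of Epstein–Zin dynamic programs with bounded rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact worst-case convergence rate of value iteration for Epstein–Zin programs with discount factor β, composite preference parameter θ ≠ 0 and period utilities in a compact interval [m, M] of positive numbers. Two states suffice to attain it. For θ > 0 the rate is bounded away from one uniformly in M/m. For θ < 0, as when risk aversion and the elasticity of intertemporal substitution both exceed one, the corresponding horizon grows like $(M/m)^{\theta/(\theta-1)}$ for every fixed β. In this case Howard's policy iteration can take exponentially many steps in the number of states, with β and θ fixed and M/m allowed to grow.

*Keywords:* Dynamic programming; Recursive preferences; Convergence rates; Policy iteration

## 1. Introduction

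In a standard Markov decision process (MDP), the discount factor β controls the cost of computation. Value iteration converges at rate β or better, and, for fixed β, Howard's policy iteration stops after a number of steps that is linear in the number of state–action pairs (Hansen et al., 2013; Scherrer, 2016; see also Ye, 2011). Neither bound involves the rewards.

Ren and Stachurski (2021) used value convexity and a theorem of Du (1990) to recover geometric convergence and the principle of optimality for recursive preferences. Their leading application is the model of Epstein and Zin (1989) with risk aversion $1-\eta>1$ and elasticity of intertemporal substitution $1/(1-\kappa)>1$, so that $\theta:=\eta/\kappa<0$. The rate of convergence is left unspecified. We ask how far it can be improved, and whether the two guarantees above survive.

Suppose that period utilities lie in $[m,M]\subset(0,\infty)$, and put $R:=M/m$. We find the worst-case rate $\lambda^*$ exactly, for every β, $\theta\ne0$ and $R>1$. When $\theta<0$, the horizon $1/(1-\lambda^*)$ is asymptotic to an explicit multiple of $R^{|\theta|/(1+|\theta|)}$ as $R\to\infty$. Moreover, every finite standard MDP with discount factor in $(\beta,\lambda^*)$ is reproduced, to first order, by a program in the class. We deduce that the two reward-free guarantees have Epstein–Zin analogues if and only if $\theta>0$.

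The closest earlier results are upper bounds. Marinacci and Montrucchio (2010) applied the metric of Thompson (1963) to recursive utility, and our metric is a translated version of it. Jaśkiewicz and Nowak (2024) obtained Banach contractions for $\theta>0$ by a change of variables. Jaśkiewicz and Nowak (2026) also cover $\theta<0$, with an error estimate based on subhomogeneity. For $\theta<0$, the standard subhomogeneity estimate gives a horizon of order $R$, and the estimate in Du's theorem gives one of order $R^{|\theta|}$ (see Section 2.5). The true exponent is strictly smaller than both. We know of no earlier matching lower bound.

## 2. General results

### 2.1. Preliminaries

Fix $\beta\in(0,1)$. In Sections 2.1, 2.3 and 2.4 we take $\theta<1$ with $\theta\neq0$. Let

$$h(t):=\frac{t^{1-\theta}-t}{\theta}\qquad(0\le t\le1).$$

This function is strictly concave, vanishes at 0 and 1, and peaks at $y_0:=(1-\theta)^{1/\theta}$. For $y\in(0,1)$ and $R>1$, define

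$$K(y):=\max_{0\le t\le1}\frac{\beta h(t)}{h((1-\beta)y+\beta t)},\qquad 
\lambda^*:=\min_{0<y<1/R}\max\{K(y),K(Ry)\}.\tag{1}$$

Put $\lambda_\infty:=\beta^{\theta}$ if $\theta>0$ and $\lambda_\infty:=1$ if $\theta<0$.

**Lemma 1.** *For each $\lambda\in(\beta,\lambda_\infty)$, the equation $K(y)=\lambda$ has exactly two solutions $y_1<y_2$, and $K\le\lambda$ between them. If $t_i$ attains the maximum defining $K(y_i)$ and $g_i:=(1-\beta)y_i+\beta t_i$, then*

$$y_1<g_1<t_1<y_0<t_2<g_2<y_2,\qquad h'(t_i)=\lambda h'(g_i).\tag{2}$$

*The ratio $y_2/y_1$ increases continuously and strictly from 1 to ∞ as λ goes from β to $\lambda_\infty$. It equals $R$ precisely when $\lambda=\lambda^*$.*

**Proof.** Taking $t=y$ gives $K\ge\beta$. With $g:=(1-\beta)y+\beta t$, concavity gives $h(g)\ge(1-\beta)h(y)+\beta h(t)$, so $K<1$. Since $1/h$ is convex, $K$ is convex and hence continuous.

Any maximizer $t$ is interior, so it satisfies $h'(t)=K(y)h'(g)$. If $h'(g)=0$, then $t=g=y=y_0$. Otherwise $h'(t)$ lies strictly between 0 and $h'(g)$, so $t$ lies strictly between $y_0$ and $g$. As $g$ lies between $y$ and $t$, we then have $y<g<t<y_0$ or $y_0<t<g<y$. It follows that $K(y_0)=\beta$. It also follows that $t=y$ is not a maximizer when $y\ne y_0$, so that $K(y)>\beta$. By convexity, $K$ is strictly monotone on each side of $y_0$.

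For each $t<1$ we have $\liminf_{y\uparrow1}K(y)\ge\beta h(t)/h(1-\beta+\beta t)$. Since $h'(1)=-1$, the right side tends to 1 as $t\uparrow1$. Thus $K(1-)=1$. At the other end, the ratio

$$\frac{\beta h(t)}{h(\beta t)}=\frac{t^{-\theta}-1}{(\beta t)^{-\theta}-1}$$

is at most $\lambda_\infty$ and tends to $\lambda_\infty$ as $t\downarrow0$. For each fixed $t$, it bounds $K(0+)$ from below. For $y<y_0$, its value at the maximizer bounds $K(y)$ from above, because $\beta t<g<y_0$. Hence $K(0+)=\lambda_\infty$.

These facts give every assertion but the last. For that one, suppose $y_2=Ry_1$. Then $K(y)>\lambda$ for $y<y_1$ and $K(Ry)>\lambda$ for $y>y_1$, so the minimum in (1) equals λ. ∎

### 2.2. The decision problem

Let $\mathsf X$ and $\mathsf A$ be separable metric spaces of states and actions. Let Γ be a nonempty, compact valued, continuous feasible correspondence with graph $\mathbb G$, and let $P$ be a Feller kernel from $\mathbb G$ to $\mathsf X$. The Epstein–Zin Bellman equation is

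$$v(x)=\max_{a\in\Gamma(x)}\Big\{r(x,a)^\kappa+\beta\Big[\int v(x')^\eta P(x,a,dx')\Big]^{\kappa/\eta}\Big\}^{1/\kappa}.$$

We take $\kappa>0$ and $\eta\neq0$.[^1] With $u:=v^\kappa$ and period utility $b:=r^\kappa$, the equation reads $u=Tu$, where $Tu(x):=\max_{a\in\Gamma(x)}H(x,a,u)$ and

$$H(x,a,u):=b(x,a)+\beta Nu(x,a),\qquad Nu(x,a):=\Big[\int u(x')^\theta P(x,a,dx')\Big]^{1/\theta}.\tag{3}$$

Given β, θ and $0<m<M<\infty$, let $\mathcal P$ be the class of all such programs in which $b$ is continuous with values in $[m,M]$. Set $R:=M/m$, $w_1:=m/(1-\beta)$ and $w_2:=M/(1-\beta)$.

Let $\mathcal V$ be the Borel functions from $\mathsf X$ to $[w_1,w_2]$, let $\mathcal C$ be the continuous ones, and let $\|\cdot\|$ be the supremum norm. By Berge's theorem, $T$ maps $\mathcal C$ into itself. For each feasible Borel policy σ, the operator $T_\sigma u(x):=H(x,\sigma(x),u)$ maps $\mathcal V$ into itself. These operators have unique fixed points $u^*$ and $u_\sigma$, as the contraction estimates below confirm. The *rate* of a program is

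$$\sup_{u\in\mathcal C}\ \limsup_{k\to\infty}\|T^ku-u^*\|^{1/k}.$$

Nonzero powers are bi-Lipschitz on $[w_1,w_2]$. The rate is therefore the same whether values are measured by $u$, by $v$, or by $v^\eta$ as in Ren and Stachurski (2021).

If $\theta\ge1$, Minkowski's inequality makes $T$ and $T_\sigma$ contractions of modulus β in $\|\cdot\|$, and a program with one state has rate β. In this case we set $\lambda^*:=\beta$.

[^1]: If $\kappa<0$, the maximum defining $T$ becomes a minimum. Section 2 is unaffected. In Section 3, reverse the order in the proof of Theorem 7(a) and take ε negative when applying Theorem 5.

### 2.3. An upper bound

Take $y_1,y_2$ from Lemma 1 with $\lambda=\lambda^*$, and set $z:=w_1/y_1=w_2/y_2>w_2$. For $0<c<z$ and $u,u'\in\mathcal V$, define

$$\Phi(c):=\frac{1-(c/z)^\theta}{\theta}>0,\qquad F:=-\log\Phi,\qquad d(u,u'):=\|F\circ u-F\circ u'\|.$$

We have $F'(c)=1/(z\,h(c/z))>0$. Hence $d$ is Lipschitz equivalent to the supremum metric on $\mathcal V$, with constants that depend only on β, θ, $m$ and $M$.[^2]

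[^2]: For $\theta<0$, Ren and Stachurski (2021) use an order interval with lower endpoint $[(M+\delta)/(1-\beta)]^\theta$, where $\delta>0$ is arbitrary. In their coordinates, $d$ is the Thompson metric of the cone with this vertex, for the particular choice $\delta=(1-\beta)z-M$.

**Proposition 2.** *For every program in $\mathcal P$, the operators $T$ and $T_\sigma$ are contractions of modulus $\lambda^*$ under $d$.*

**Proof.** Since Φ is affine in $c^\theta$, we have $\Phi(Nu)=\int\Phi(u)\,dP$. Therefore

$$|F(Nu(x,a))-F(Nu'(x,a))|\le d(u,u').\tag{4}$$

Fix $b\in[m,M]$ and put $y:=b/((1-\beta)z)\in[y_1,y_2]$. For $c\in[w_1,w_2]$ and $t:=c/z$,

$$\frac{\beta F'(b+\beta c)}{F'(c)}=\frac{\beta h(t)}{h((1-\beta)y+\beta t)}\le K(y)\le\lambda^*.$$

Integration gives $|F(b+\beta c)-F(b+\beta c')|\le\lambda^*|F(c)-F(c')|$. With (4), this yields

$$|F(H(x,a,u))-F(H(x,a,u'))|\le\lambda^*d(u,u')$$

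on $\mathbb G$. The claim follows because $F$ commutes with maxima and minima. ∎

### 2.4. A lower bound

**Proposition 3.** *Fix $\lambda\in(\beta,\lambda_\infty)$ and any $z>0$. Take $y_1,y_2$ from Lemma 1 and set $b_i:=(1-\beta)zy_i$. There is a $2\times2$ stochastic matrix Π such that*

$$(Tu)_i=b_i+\beta\Big(\sum_j\Pi_{ij}u_j^\theta\Big)^{1/\theta}$$

*has a fixed point $\bar u$ with $zy_1<\bar u_1<\bar u_2<zy_2$. The Jacobian $J$ of $T$ at $\bar u$ satisfies $Je=\lambda e$ for a strictly positive vector $e$. For the constant vector $w=zy_1$,*

$$\bar u_1-(T^kw)_1\ge\lambda^k(\bar u_1-zy_1)\qquad(k\ge0).\tag{5}$$

**Proof.** By (2), both $t_i$ lie strictly between $g_1$ and $g_2$. So there is a positive stochastic matrix Π with $\sum_j\Pi_{ij}g_j^\theta=t_i^\theta$. The vector $\bar u_i:=zg_i$ is a fixed point, since $b_i+\beta zt_i=zg_i$.

The Jacobian is $J_{ij}=\beta\Pi_{ij}(g_j/t_i)^{\theta-1}$. With $e_j:=h(g_j)$,

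$$(Je)_i=\beta t_i^{1-\theta}\sum_j\Pi_{ij}\frac{1-g_j^\theta}{\theta}=\beta h(t_i)=\lambda e_i .$$

Power means of order $\theta<1$ are concave, so $\bar u-Tu\ge J(\bar u-u)$ for all positive $u$. As $J\ge0$, induction gives $\bar u-T^kw\ge J^k(\bar u-w)$. Finally,

$$\frac{g-y_1}{h(g)}=\Big(1-\frac{y_1}{g}\Big)\frac{g}{h(g)}$$

is increasing on $(y_1,1)$, because $h$ is concave with $h(0)=0$. Hence $\bar u-w\ge(\bar u_1-zy_1)e/e_1$, and (5) follows. ∎

### 2.5. Main result

**Theorem 4.** *Let $\beta\in(0,1)$, $\theta\ne0$ and $0<m<M<\infty$.*

*(a) The largest rate of a program in $\mathcal P$ is $\lambda^*$, which is given by (1) if $\theta<1$ and equals β otherwise. It is attained with at most two states and one action.*

*(b) If $\theta<1$, then $\lambda^*$ is continuous and strictly increasing in $R$, and tends to β as $R\downarrow1$. If $0<\theta<1$, it tends to $\beta^\theta$ as $R\to\infty$.*

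*(c) If $\theta=-p<0$, then, as $R\to\infty$ with β and $p$ fixed,*

$$1-\lambda^*\sim(1+p)\,(1-\beta^p)^{\frac1{1+p}}\Big(\frac{1-\beta}{p\,\beta R}\Big)^{\frac p{1+p}}.\tag{6}$$

**Proof.** The case $\theta\ge1$ was settled in Section 2.2. For $\theta<1$, part (a) follows from Proposition 2 and from Proposition 3 with $\lambda=\lambda^*$ and $z=w_1/y_1$, which gives $b_1=m$ and $b_2=M$. Part (b) is contained in Lemma 1.

For (c), the proof of Lemma 1 shows that $\delta:=1-\lambda^*\to0$ and $y_2\to1$, so $y_1\sim1/R$. Write $y,t,g$ for $y_1,t_1,g_1$. Since $h(t)=t(1-t^p)/p$,

$$1-\delta=\frac{\beta t}{g}\cdot\frac{1-t^p}{1-g^p}.$$

Both factors lie in $(0,1)$ because $\beta t<g<t$, so both tend to one. The first factor gives $y/t\to0$ and $g/t\to\beta$. The second then gives $t\to0$. With $A:=(1-\beta)/\beta$ and $B:=1-\beta^p$, we obtain

$$\delta\sim Ay/t+Bt^p.$$

The first order condition in (2) reads $\delta\,(1-(1+p)g^p)=(1+p)(t^p-g^p)$. Thus $Bt^p\sim\delta/(1+p)$, and consequently $Ay/(pt)\sim\delta/(1+p)$. Eliminating $t$ gives $B(Ay/p)^p\sim(\delta/(1+p))^{1+p}$, which is (6). ∎

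For $\theta=-1$ there is a closed form. Here $h(t)=t(1-t)$, so $K(y)=K(1-y)$ and $y_1=1/(1+R)$. The quadratic $\lambda^*h((1-\beta)y_1+\beta t)-\beta h(t)$ has a double root at $t_1$. Setting its discriminant to zero gives

$$\frac{1-\lambda^*}{\sqrt{\lambda^*}}=\frac{1-\beta}{\sqrt\beta}\cdot\frac{2\sqrt{mM}}{m+M}.$$

The two standard estimates for $\theta=-p<0$ are weaker than (6). Subhomogeneity gives the modulus $\beta w_2/(m+\beta w_2)$ in the metric $\|\log u-\log u'\|$, and hence a gap of order $R^{-1}$. The quantitative form of Du's theorem gives the rate $1-\varepsilon$ when the operator raises the lower endpoint of the order interval by a fraction ε of its length. For the constant endpoints used by Ren and Stachurski (2021), the best ε valid throughout $\mathcal P$ is of order $R^{-p}$.

The lower bound also limits methods other than value iteration. In (5), $(T^kw)_1$ is the exact value of a second program in $\mathcal P$, which follows the chain for $k$ periods and pays $m$ forever after. A method that sees only the first $k$ periods cannot distinguish the two programs. On one of them its error is at least $(\lambda^*)^k(\bar u_1-w_1)/2$. For $\theta<0$, the proof of (c) shows that $w_1/\bar u_1=y/g\to0$ as $R\to\infty$. So a fixed fraction of $\bar u_1$ depends on rewards of order $R^{p/(1+p)}$ periods ahead, however small the fixed β may be.

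## 3. Applications

### 3.1. Standard MDPs inside Epstein–Zin programs

Consider a finite standard MDP with states $\mathsf S$, rewards ρ, kernel $Q$ and discount factor λ. Let $f_\sigma$ be the value of policy σ, and write its action values as

$$q_\sigma(s,a):=\rho(s,a)+\lambda\sum_{s'}Q(s,a,s')f_\sigma(s').$$

We extend σ to $\mathsf S\times\{1,2\}$ by ignoring the second coordinate.

**Theorem 5.** *Let $\theta<1$, $\theta\ne0$ and $\beta<\lambda<\lambda^*$. There are positive vectors $\bar u,e\in\mathbb R^2$ and, for all sufficiently small $|\varepsilon|$, programs in $\mathcal P$ on $\mathsf S\times\{1,2\}$ with the same feasible actions as the MDP, such that*

$$H^\varepsilon((s,i),a,u^\varepsilon_\sigma)=\bar u_i+\varepsilon e_i\,q_\sigma(s,a)+O(\varepsilon^2)\tag{7}$$

*for every policy σ of the MDP, every feasible $(s,a)$ and $i=1,2$.*

**Proof.** As $\lambda<\lambda^*$, we have $y_2/y_1<R$. So we can choose $z$ in Proposition 3 with $m<b_1<b_2<M$. Use the kernel $Q(s,a,s')\Pi_{ij}$ and the period utilities $b_i+\varepsilon e_i\rho(s,a)$. These lie in $[m,M]$ for small $|\varepsilon|$.

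Let $\tilde u(s,i):=\bar u_i+\varepsilon e_if_\sigma(s)$, which belongs to $\mathcal V$ for small $|\varepsilon|$. At $\varepsilon=0$, the derivative of $\beta Nu((s,i),a)$ with respect to $u(s',j)$ is $Q(s,a,s')J_{ij}$. Taylor's theorem and $Je=\lambda e$ give (7) with $\tilde u$ in place of $u_\sigma^\varepsilon$.

Taking $a=\sigma(s)$ shows that $\|T^\varepsilon_\sigma\tilde u-\tilde u\|=O(\varepsilon^2)$. The constants in Proposition 2 do not depend on ε, so $\|u^\varepsilon_\sigma-\tilde u\|=O(\varepsilon^2)$. Since $N$ is Lipschitz on $\mathcal V$, (7) follows. ∎

In particular, for small $\varepsilon>0$, every strict comparison between actions under a policy of the MDP is preserved.

### 3.2. Policy iteration

Howard's algorithm replaces σ by a policy that maximizes $H(x,\cdot,u_\sigma)$ at every state. It stops when σ already does so. We count policy changes.

For standard MDPs, exponential lower bounds are due to Fearnley (2010) and Hollanders et al. (2012), and, with deterministic transitions, to Zhong and Ye (2026). To use Theorem 5 we need a run without ties, and to match (6) we need close control of the discount factor. The next lemma supplies both. Like the counters of Friedmann (2009) and Fearnley (2010), it delays actions with small immediate gains by offering other improvements first.

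**Lemma 6.** *For all sufficiently large $n$ and all $\lambda<1$ with $1-\lambda\le2^{-n-1}n^{-8}$, there is a standard MDP with discount factor λ, $n+1$ states and at most five actions per state on which Howard's algorithm, suitably started, makes at least $2^n$ steps. At each of these steps the maximizing action at every state is unique.*

**Proof.** *Construction.* We first describe an undiscounted model on states $0,\dots,n$, where $n$ is terminal. Put

$$\omega:=1+1/n,\qquad\gamma_j:=(2\omega)^j,\qquad\tau:=n^{-4},\qquad\nu:=2^{-n}n^{-7}.$$

For a value vector $f$ with $f_n=0$, define

$$\ell_n:=f_n,\qquad\ell_j:=\tfrac12(f_{j+1}+\ell_{j+1}),\qquad D_j:=(f_j-\ell_j)/\gamma_j .$$

For $j<n$, $\ell_j$ is a convex combination of $f_{j+1},\dots,f_n$. We specify the actions at $j<n$ by their action values:

$$\begin{aligned}
C_0:&\quad(1-\nu)f_j+\nu(\ell_{j+1}+\gamma_j),\\
C_1:&\quad(1-\nu)f_j+\nu(f_{j+1}-\gamma_j/n),\\
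W_k:&\quad\ell_j+\tau\sum_{i<j}(\ell_i-\ell_j)+\frac{\tau\,G_{jk}}{n+1}\qquad(k=1,2,3),
\end{aligned}$$

where

$$G_{j1}:=D_0,\qquad G_{j2}:=(n+1)D_0+\sum_{0<i<j}(D_i-1)+\frac12,\qquad G_{j3}:=-\frac1{2n}.$$

State 0 has only $C_0$, $C_1$ and $W_3$.

Each action value is a constant, which is the reward, plus a convex combination of coordinates of $f$, which gives the transition law. Indeed, up to a constant, the value of $W_k$ is

$$(1-j\tau)\ell_j+\tau\sum_{i<j}\big(\alpha_if_i+(1-\alpha_i)\ell_i\big)$$

for some $\alpha_i\in[0,1]$.

*Discounting.* We use the usual diagonal rescaling (see, e.g., Akian & Gaubert, 2013). Let $\chi_j:=2n-j$ for $j<n$ and $\chi_n:=0$. From state $j$, the expected next value of χ is at most $\chi_j-\nu$ under a $C$ action and at most $\chi_j-1+2n^2\tau$ under a $W$ action. Both are at most $\lambda\chi_j$.

Divide the rewards at $j$ by $\chi_j$ and multiply the probability of moving from $j$ to $i<n$ by $\chi_i/(\lambda\chi_j)$. Send the remaining mass to $n$, which is absorbing with reward zero. The result is a λ-discounted MDP whose values and action values at $j$ are the original ones divided by $\chi_j$. So policy values in the original model are well defined, and it suffices to follow the algorithm there.

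*Policy values.* Fix a policy with value $f$. The *advantage* of an action at $j$ is its action value minus $f_j$. Since $f_{j+1}-\ell_j=\ell_j-\ell_{j+1}=\omega\gamma_jD_{j+1}$, the advantage of $C_c$ is

$$\nu\gamma_j\big(\varphi_c(D_{j+1})-D_j\big),\qquad\varphi_0(D):=1-\omega D,\quad\varphi_1(D):=1-\omega(1-D).\tag{8}$$

Note that $\varphi_c(c)=1$ and $\varphi_c(1-c)=-1/n$. For $i<j$ we have $|\ell_i-\ell_j|\le\frac12\sum_{l\le j}\gamma_l|D_l|\le\gamma_j\|D\|$. Also $|G_{jk}|\le(n+1)(2\|D\|+1)$. Hence the advantage of $W_k$ is

$$-\gamma_j(D_j+E_{jk}),\qquad\text{where }|E_{jk}|\le(n+1)\tau(\|D\|+1).\tag{9}$$

Define $\bar D$ backwards from $\bar D_n:=0$. Set $\bar D_j:=\varphi_c(\bar D_{j+1})$ if $j$ uses $C_c$, and $\bar D_j:=0$ if $j$ uses a $W$ action. Actions in use have advantage zero, each $\varphi_c$ is ω-Lipschitz, and $\omega^n<3$. Therefore

$$\|D-\bar D\|\le3(n+1)\tau(\|D\|+1).$$

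All policies considered below have $\|\bar D\|\le2$. For them, uniformly, $\|D-\bar D\|=O(n^{-3})$, $E_{jk}=O(n^{-3})$, and every advantage in (8) is $O(n^{-7})$.

*Two kinds of policy.* Let $0\le I<2^n$ have binary digits $I_0,I_1,\dots$, with $I_0$ least significant. A policy *represents* $I$ if each state $j<n$ uses a $W$ action when $I_j=0$ and uses $C_{I_{j+1}}$ when $I_j=1$. Then $\bar D_j=I_j$.

Suppose $I<2^n-1$ is odd, with lowest zero digit in position $j_0$. A *carry policy* for $I$ is a policy representing $I$, modified so that $j_0$ uses $C_{I_{j_0+1}}$. Then $\bar D_j=I_j$ for $j>j_0$ and $\bar D_{j_0}=1$, while

$$\bar D_j=1-\omega^{j_0-j}\in[-2,-1/n]\qquad(j<j_0).$$

Evaluating the $G_{jk}$ at $\bar D$ identifies the best $W$ action at each state $j\ge1$:

- Under a carry policy it is $W_3$.
- Under a policy representing $I$, it is $W_2$ if $I_0=1$ or if $I_i=1$ for all $0<i<j$. Otherwise it is $W_1$.

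In each case the largest $G_{jk}$ leads by at least $1/(2n)$, and replacing $\bar D$ by $D$ changes each $G_{jk}$ by $O(n^{-2})$. So, for large $n$, the best $W$ action beats the other $W$ actions by at least $n^{-6}/4$. At state 0 the best $W$ action is $W_3$ by default.

With (8) and (9), this gives the following rules. In each case the maximizer is unique.

1. A state using $C_c$ with $\bar D_{j+1}=c$ keeps it, since all other advantages are negative.
2. A state with $\bar D_j\le-1/n$ moves to its best $W$ action, whose advantage is at least $1/(2n)$.
3. A state using a $W$ action other than its best one moves to the best one, whose advantage is at least $n^{-6}/4$.
4. A state using its best $W$ action has $\bar D_{j+1}\in\{0,1\}$ and moves to $C_{\bar D_{j+1}}$, the only action with positive advantage.

*The run.* Start with $W_3$ everywhere, which represents 0. Suppose that the current policy represents an even $I$ and that all its $W$ actions are $W_3$.

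In the next step, state 0 moves to $C_{I_1}$ and the other states using $W_3$ move to their best $W$ actions. The result represents $I+1$. If $I+1<2^n-1$, let $j_0$ be the position of its lowest zero digit. Then $j_0$ now uses $W_2$, and all other states with digit zero use $W_1$.

In the second step the best $W$ action is $W_2$ at all these states. So $j_0$ moves to $C_{I_{j_0+1}}$ and the others move to $W_2$. This gives a carry policy for $I+1$.

In the third step, the states below $j_0$ and the states using $W_2$ move to $W_3$. The result represents $I+2$, and all its $W$ actions are $W_3$.

By induction, the run reaches a policy representing $2^n-1$ after $3\cdot2^{n-1}-2\ge2^n$ steps. ∎

**Theorem 7.** *Fix $\beta\in(0,1)$ and $\theta\ne0$, and let $L:=1/(1-\lambda^*)$.*

*(a) On every finite program in $\mathcal P$, Howard's algorithm makes at most $|\mathbb G|\lceil L\log L\rceil$ steps. If $\theta>0$, then $L\le1/(1-\beta^{\min\{\theta,1\}})$ for all $R$.*

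*(b) Let $\theta<0$. For all sufficiently large $n$ and all $R$ with $L>2^{n+1}n^8$, there is a program in $\mathcal P$ with $2n+2$ states and at most five actions per state on which Howard's algorithm, suitably started, makes at least $2^n$ steps.*

**Proof.** For (a), we apply the action elimination argument of Hansen et al. (2013) and Scherrer (2016) in the metric $d$. When $\theta\ge1$, take $F$ to be the identity. Define

$$\Delta(x,a):=F(u^*(x))-F(H(x,a,u^*)),\qquad\Delta(\sigma):=\max_x\Delta(x,\sigma(x)).$$

Monotonicity gives $u_\sigma\le T_\sigma u^*\le u^*$. Together with contractivity, this yields

$$\Delta(\sigma)\le d(u_\sigma,u^*)\le L\Delta(\sigma).$$

Successive policies satisfy $Tu_{\sigma_k}\le u_{\sigma_{k+1}}\le u^*$, so $d(u_{\sigma_k},u^*)$ shrinks by the factor $\lambda^*$ at each step. If $\sigma_k$ is not optimal and $l\ge\lceil L\log L\rceil$, then

$$\Delta(\sigma_{k+l})\le L(\lambda^*)^l\Delta(\sigma_k)<\Delta(\sigma_k).$$

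A pair attaining $\Delta(\sigma_k)$ is thus absent from all these later policies. Each block of $\lceil L\log L\rceil$ steps eliminates a new pair, which proves the step bound. The bound on $L$ comes from Theorem 4.

For (b), set $\lambda:=1-2^{-n-1}n^{-8}$, which lies in $(\beta,\lambda^*)$ for large $n$. Apply Theorem 5 to the MDP of Lemma 6. Its first $2^n$ steps are determined by finitely many strict comparisons. By (7), all of them persist for small $\varepsilon>0$, so the Epstein–Zin program makes the same steps. ∎

For $\theta=-p<0$ and large $R$, take the largest $n$ allowed in (b). Then $n=O(\log R)$, and $2^n$ is at least a constant multiple of $L/(\log L)^8$. By (6) and part (a), the worst-case number of steps on programs of this size is $R^{p/(1+p)}$, up to powers of $\log R$.

### 3.3. Ambiguity aversion

Let $\theta<0$ and $0<\xi\le1$. The smooth ambiguity preferences of Ju and Miao (2012), with ambiguity aversion $1-\eta$ and risk aversion $1-\xi\eta$, replace $N$ in (3) by

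$$Nu:=[\mathcal N(u^\theta)]^{1/\theta},\qquad
\mathcal Nw(x,a):=\int\Big[\int w(x')^\xi\,\pi_\vartheta(x,a,dx')\Big]^{1/\xi}\mu(x,d\vartheta).$$

Here ϑ indexes models and μ describes beliefs over them. Assume that $Nu$ is Borel for $u\in\mathcal V$ and continuous for $u\in\mathcal C$. Then Theorems 4, 5 and 7 hold for this class, with the same $\lambda^*$ for every ξ.

For the upper bounds, only (4) needs checking. Write $w=u^\theta$ and $w'=(u')^\theta$. For $c\ge1$, the inequality $\Phi(u)\le c\,\Phi(u')$ is equivalent to

$$w'\ge w/c+(1-1/c)z^\theta.$$

The map $\mathcal N$ is monotone and concave and fixes constants. So the same inequality holds between $\mathcal Nw'$ and $\mathcal Nw$, which gives (4). For the lower bounds, take each $\pi_\vartheta(x,a,\cdot)$ to be a point mass. Every finite Epstein–Zin program arises in this way.

## 4. Conclusion

For Epstein–Zin programs with period utilities in a compact positive interval, the geometric convergence established by Ren and Stachurski (2021) holds at rate $\lambda^*$, and no smaller rate is valid for the whole class. When $\theta<0$, fixing the preferences bounds neither this rate away from one nor the length of policy iteration by a polynomial in the number of state–action pairs. These are worst-case statements, and the policy iteration bounds concern exact termination. The corresponding rates for unbounded consumption processes are not addressed here.

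## References

Akian, M., & Gaubert, S. (2013). Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953.

Du, Y. (1990). Fixed points of increasing operators in ordered Banach spaces and applications. *Applicable Analysis*, 38, 1–20.

Epstein, L. G., & Zin, S. E. (1989). Substitution, risk aversion, and the temporal behavior of consumption and asset returns: A theoretical framework. *Econometrica*, 57(4), 937–969.

Fearnley, J. (2010). Exponential lower bounds for policy iteration. arXiv:1003.3418.

Friedmann, O. (2009). An exponential lower bound for the parity game strategy improvement algorithm as we know it. In *24th IEEE Symposium on Logic in Computer Science* (pp. 145–156).

Hansen, T. D., Miltersen, P. B., & Zwick, U. (2013). Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60(1), Article 1.

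Hollanders, R., Delvenne, J.-C., & Jungers, R. M. (2012). The complexity of policy iteration is exponential for discounted Markov decision processes. In *51st IEEE Conference on Decision and Control* (pp. 5997–6002).

Jaśkiewicz, A., & Nowak, A. S. (2024). Stochastic dynamic programming under recursive Epstein–Zin preferences. Preprint.

Jaśkiewicz, A., & Nowak, A. S. (2026). On the Bellman equation in recursive stochastic dynamic programming with the CES aggregator. arXiv:2607.23475.

Ju, N., & Miao, J. (2012). Ambiguity, learning, and asset returns. *Econometrica*, 80(2), 559–591.

Marinacci, M., & Montrucchio, L. (2010). Unique solutions for stochastic recursive utilities. *Journal of Economic Theory*, 145(5), 1776–1804.

Ren, G., & Stachurski, J. (2021). Dynamic programming with value convexity. *Automatica*, 130, 109641.

Scherrer, B. (2016). Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 41(3), 758–774.

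Thompson, A. C. (1963). On certain contraction mappings in a partially ordered vector space. *Proceedings of the American Mathematical Society*, 14, 438–443.

Ye, Y. (2011). The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4), 593–603.

Zhong, H., & Ye, Y. (2026). Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147.
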